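\documentclass{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\Nl}{\mathcal N(\lambda)}
\newcommand{\xx}{\mathbf x}
\newcommand{\zz}{\mathbf z}
\newcommand{\eps}{\boldsymbol\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\fz}{f_{\zz,\la}}
\newcommand{\fp}{f_\rho}
\newcommand{\fbar}{\bar f}
\newcommand{\dn}{\mathcal D(A)\cap\mathcal D(L)}
\newcommand{\LL}{\mathscr L^2}
\newcommand{\sx}{S_\xx}
\newcommand{\tx}{T_\xx}
\newcommand{\ip}{I_\nu}
\newcommand{\tp}{T_\nu}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

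\begin{document}
\title[A short proof for Tikhonov regularization in Hilbert scales]{A short proof of the error bound for Tikhonov regularization in Hilbert scales for nonlinear statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rastogi proved a high-probability error bound for Tikhonov regularization in Hilbert scales, applied to a nonlinear inverse problem observed with noise at random points. We give a short proof under the same hypotheses. The minimizing property bounds the square of a single error quantity by a multiple of that quantity, and the result follows by division. Apart from textbook facts, we use only an exponential inequality for sums of independent vectors in a Hilbert space. The confidence factor improves from $\log^2(4/\eta)$ to $\log^{3/2}(4/\eta)$, and the constant does not depend on an a priori bound for the estimator.
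\end{abstract}
\maketitle

\section{Introduction}

Let $A:\mathcal D(A)\subset\HH\to\HH'$ be a nonlinear operator between Hilbert spaces, where the elements of $\HH'$ are functions from a Polish space $X$ to a Hilbert space $Y$. The task is to recover the solution $\fp$ of an ill-posed equation $A(f)=g$ from the observations
\begin{equation}\label{model}
y_i=A(\fp)(x_i)+\varepsilon_i,\qquad 1\le i\le m.
\end{equation}
The pairs in the sample $\zz=\{(x_i,y_i)\}_{i=1}^m$ are independent with an unknown law $\rho$, whose marginal on $X$ is called $\nu$.

Smoothness is measured by a densely defined, unbounded, positive self-adjoint operator $L$ in $\HH$ such that, for some $\ell>0$,
\begin{equation}\label{Lop}
\ell\norm{f}_\HH\le\norm{Lf}_\HH,\qquad f\in\mathcal D(L).
\end{equation}
Given an initial guess $\fbar\in\dn$ and $\la>0$, a Tikhonov estimator $\fz$ is any minimizer over $\dn$ of
\begin{equation}\label{Tikhonov}
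\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{L(f-\fbar)}_\HH^2 .
\end{equation}
Our subject is the bound for $\norm{\fz-\fp}_\HH$ obtained by Rastogi \cite[Theorem~3.1]{R20}.

We first recall the earlier work. For deterministic noise, regularization in Hilbert scales goes back to Natterer \cite{Natterer} and, for nonlinear operators, to Neubauer \cite{Neubauer}. Hohage and Pricop \cite{HP} treated random noise. Egger and Hofmann \cite{EH} and Werner and Hofmann \cite{WH} worked with a stability estimate in place of conditions on the derivative. The kernel approach to random design was developed for regression in \cite{CDV}, for linear inverse problems in \cite{BM}, and for nonlinear ones in \cite{RBM}; see also the survey \cite{AHM}.

The proof in \cite{R20} expands $A$ inside the functional \eqref{Tikhonov} and estimates the interaction of the remainder with the sample. It arrives at an inequality involving fractional powers of two error norms, which it resolves by eight applications of an absorption rule. The closest work, and the simplest earlier proof known to us, is Rastogi's later paper \cite[Theorem~3.2, Corollary~4.1]{R22}. It starts from a stability estimate and already avoids the expansion. It also covers H\"older stability and solutions outside $\mathcal D(L)$, which we do not consider. Specialized to the present setting, that proof still passes to the population misfit, interpolates, applies Young's inequality with exponents depending on the smoothness, absorbs the cross terms, and solves a scalar maximization problem. In both papers the constant contains a norm of the error itself, which has to be bounded a priori.

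Our argument differs from these in three ways:
\begin{itemize}
\item We keep the empirical misfit, and bound the norms that we need by one quantity $Q$, built from this misfit and the penalty. No a priori bound for the error enters the constant.
\item Each of these bounds is linear in $Q$. The minimizing property then reads $Q^2\le\epsilon Q$ with an explicit $\epsilon$, so no fractional power of the error ever appears.
\item We standardize the sampling errors at the level $\la\log(4/\eta)$ instead of $\la$. This affects only the analysis, not the estimator, and lets one computation cover every confidence level $1-\eta$.
\end{itemize}

Several ingredients are borrowed. Comparing the functional at $\fz$ and at $\fp$ in the empirical norm is the usual basic inequality of penalized least squares \cite{vdG}. The treatment of the cross term in the penalty, and the passage from a link condition to a stability estimate, can be found in \cite[Lemma~3.3 and Section~4]{EH}. The use of $A(\fz)-A(\fp)$ without expansion follows \cite{EH,R22}. The two sampling errors are the standard ones from \cite{CDV,R20}, and \eqref{step1} below is a quadratic-form version of the known comparison between empirical and population covariances \cite{GLZ}, \cite[Proposition~A.2]{R20}. We prove all of these in the form needed.

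Section~\ref{Sec-Notation} lists the hypotheses, Section~\ref{Sec-analysis} contains the theorem and its proof, and Section~\ref{Sec-Discussion} comments on them. The Appendix bounds the sampling errors and records two consequences of the mean value inequality.

\section{Notation and assumptions}\label{Sec-Notation}

Assumptions~\ref{ass.kernel}--\ref{ass.A} below are those of \cite{R20}. As usual in this theory, all Hilbert spaces are real and separable.

\subsection{The reproducing kernel Hilbert space and its operators}

\begin{assumption}\label{ass.kernel}
The space $\HH'$ is a reproducing kernel Hilbert space: there are bounded operators $K_x:Y\to\HH'$ with $g(x)=K_x^*g$ for $g\in\HH'$, $x\in X$. Their Hilbert--Schmidt norms satisfy $\kappa:=\sup_x\norm{K_x}_{HS}<\infty$, and $(x,x')\mapsto\inner{K_xy,K_{x'}y'}_{\HH'}$ is measurable for all $y,y'\in Y$.
\end{assumption}

Let $\ip$ be the canonical map from $\HH'$ into $\LL=\LL(X,\nu;Y)$. Give $Y^m$ the norm $\norm{\mathbf y}_m^2=\frac1m\sum_i\norm{y_i}_Y^2$, and put $\sx g=(g(x_i))_{i=1}^m$ and $\eps=(\varepsilon_i)_{i=1}^m$. Then $\sx^*\eps=\frac1m\sum_iK_{x_i}\varepsilon_i$. The population and empirical covariance operators are
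\[
\tp=\ip^*\ip=\EE[K_xK_x^*],\qquad \tx=\sx^*\sx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^* .
\]
The Hilbert scale $(\HH_s)_{s\in\mathbb R}$ generated by $L$ carries the norms $\norm f_{\HH_s}=\norm{L^sf}_\HH$.

\subsection{The true solution, the noise, and the forward operator}
We write $\varphi(t)=\exp(t)-1-t$ and $\varepsilon=y-A(\fp)(x)$.

\begin{assumption}[True solution]\label{ass.true}
The point $\fp$ is interior to $\mathcal D(A)$, and $\EE[y\mid x]=A(\fp)(x)$.
\end{assumption}

\begin{assumption}[Noise]\label{ass.noise}
For some $M,\Sigma>0$ we have, almost surely,
\[
\EE\left[\varphi(\norm\varepsilon_Y/M)\mid x\right]\le\frac{\Sigma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}[Nonlinearity]\label{ass.A}
\leavevmode
\begin{enumerate}[(i)]
\item The set $\mathcal D(A)$ is convex. The operator $A$ is injective, Fr\'echet differentiable, and weakly sequentially closed on $\dn$.
\item We have $\norm{A'(f)}_{\HH\to\HH'}\le J$ on $\mathcal B_d(\fp)\cap\mathcal D(A)$, where the radius $d$ of the ball $\mathcal B_d(\fp)\subset\HH$ is sufficiently large.
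\item For some $p,\alpha,\beta>0$ and all $f\in\HH$,
\[
\alpha\norm f_{\HH_{-p}}\le\norm{\ip A'(\fp)f}_{\LL}\le\beta\norm f_{\HH_{-p}}.
\]
\item For $f\in\dn$ we have, with a constant $\gamma$,
\[
\norm{\ip\{A'(f)-A'(\fp)\}}_{\HH_{-p}\to\LL}\le\gamma\norm{f-\fp}_\HH\le\frac{\alpha^2}{2\beta}.
\]
\end{enumerate}
\end{assumption}

As in the proof in \cite{R20}, ``sufficiently large'' means that the ball contains the estimator. If $\gamma>0$, then (iv) shows that any $d>\alpha^2/(2\beta\gamma)$ will do. We also allow $d=\infty$, which is the natural choice for a bounded linear operator on all of $\HH$.

\subsection{Effective dimension}
Since $\tr\tp\le\kappa^2$, the effective dimension
\[
\Nl=\tr\paren{(\tp+\la I)^{-1}\tp}
\]
is finite. Expressing it through the eigenvalues of $\tp$ shows that it is nonincreasing in $\la$ and that
\begin{equation}\label{Nbounds}
\frac{\norm{\tp}}{\norm{\tp}+\la}\le\Nl\le\frac{\kappa^2}\la .
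\end{equation}

\section{Convergence analysis}\label{Sec-analysis}

We impose the same relation between $\la$ and $m$ as \cite{R20}:
\begin{equation}\label{cond}
\Nl\le m\la,\qquad \la\le\min(1,\norm{\tp}).
\end{equation}
For $0<\eta<1$ put
\[
u=\log\frac4\eta>1,\qquad \delta=\sqrt{\frac{\Nl}m}\le\sqrt\la,\qquad W=(\tp+u\la I)^{1/2}.
\]
The sampling errors are measured by
\[
\Theta_\zz=\norm{W^{-1}\sx^*\eps}_{\HH'},\qquad \Psi_\xx=\norm{W^{-1}(\tp-\tx)}_{HS}.
\]

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{ass.kernel}--\ref{ass.A} and \eqref{cond} hold, and that $\fp-\fbar\in\HH_q$ with $1\le q\le2+p$. Put $R=\norm{\fp-\fbar}_{\HH_q}$. Then for each $0<\eta<1$, with probability at least $1-\eta$,
\begin{equation}\label{general}
\norm{\fz-\fp}_{\HH_s}\le C\la^{-\frac{p+s}{2(p+1)}}\paren{\sqrt{\frac{\Nl}m}+R\la^{\frac{p+q}{2(p+1)}}}\log^{3/2}\paren{\frac4\eta}
\end{equation}
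for all $-p\le s\le1$, where $C$ depends only on $\kappa$, $M$, $\Sigma$, $\alpha$ and $J/\ell$. In particular, if $\la=\Theta_{\mathcal N,p,q}^{-1}(1/\sqrt m)$ with $\Theta_{\mathcal N,p,q}(\la)=\la^{\frac{p+q}{2(p+1)}}/\sqrt{\Nl}$, then with the same probability
\begin{equation}\label{rate}
\norm{\fz-\fp}_\HH\le C(1+R)\paren{\Theta_{\mathcal N,p,q}^{-1}\paren{\frac1{\sqrt m}}}^{\frac q{2(p+1)}}\log^{3/2}\paren{\frac4\eta}.
\end{equation}
\end{theorem}

Because $u^{3/2}\le u^2$, the bound \eqref{rate} contains \cite[Theorem~3.1]{R20}.

\begin{proof}
We work on the event $\Theta_\zz,\Psi_\xx\le C_0\sqrt u\,\delta$, which has probability at least $1-\eta$ by Proposition~\ref{prob}. Since $q\ge1$, we have $\fp\in\dn$. Set
\[
e=\fz-\fp,\qquad h=A(\fz)-A(\fp),\qquad Q=\paren{\norm{\sx h}_m^2+\la\norm{Le}_\HH^2}^{1/2}.
\]
The mean value inequality (Lemma~\ref{mvi}) and \eqref{Lop} give
\begin{equation}\label{two}
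\sqrt\la\norm h_{\HH'}\le\frac J\ell\,Q,\qquad
\norm e_{\HH_{-p}}\le\frac2\alpha\norm{\ip h}_{\LL}\le\frac2\alpha\norm{Wh}_{\HH'}.
\end{equation}

We first bound $Wh$ by $Q$. From $W^2=\tx+u\la I+(\tp-\tx)$ we get
\[
\norm{Wh}_{\HH'}^2\le\norm{\sx h}_m^2+u\la\norm h_{\HH'}^2+\Psi_\xx\norm h_{\HH'}\norm{Wh}_{\HH'}.
\]
For nonnegative numbers, $t^2\le a^2+bt$ implies $t\le a+b$. Since $\Psi_\xx\le C_0\sqrt{u\la}$, it follows that
\begin{equation}\label{step1}
\norm{Wh}_{\HH'}\le\norm{\sx h}_m+(1+C_0)\sqrt{u\la}\norm h_{\HH'}\le C_1\sqrt u\,Q,
\end{equation}
where $C_1=1+(1+C_0)J/\ell$.

Next we bound $e$ by $Q$. Let $\tau=\la^{1/(2p+2)}$ and $-p\le s\le1$. For every $t>0$ we have $(\tau t)^{2s}\le(\tau t)^{-2p}+(\tau t)^2$. Multiply by $\tau^{2p}$ and integrate against the spectral measure of $L$ at $e$. With \eqref{two} and \eqref{step1}, this yields
\begin{equation}\label{step2}
\tau^{p+s}\norm e_{\HH_s}\le\norm e_{\HH_{-p}}+\sqrt\la\norm{Le}_\HH\le C_2\sqrt u\,Q,
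\end{equation}
where $C_2=1+2C_1/\alpha$.

Finally, the functional \eqref{Tikhonov} is no larger at $\fz$ than at $\fp$:
\[
\norm{\sx h-\eps}_m^2+\la\norm{Le+L(\fp-\fbar)}_\HH^2\le\norm{\eps}_m^2+\la\norm{L(\fp-\fbar)}_\HH^2 .
\]
Expand the squares, and use \eqref{step1} and the case $s=2-q\in[-p,1]$ of \eqref{step2}:
\begin{align*}
Q^2&\le2\inner{h,\sx^*\eps}_{\HH'}-2\la\inner{L^{2-q}e,L^q(\fp-\fbar)}_\HH\\
&\le2\Theta_\zz\norm{Wh}_{\HH'}+2R\tau^{p+q}\cdot\tau^{p+2-q}\norm e_{\HH_{2-q}}\\
&\le C_3\,u\,(\delta+R\tau^{p+q})\,Q,
\end{align*}
where $C_3=2(C_0C_1+C_2)$. Hence
\begin{equation}\label{step3}
Q\le C_3\,u\,(\delta+R\tau^{p+q}).
\end{equation}
Inserting this into \eqref{step2} proves \eqref{general} with $C=C_2C_3$. The stated choice of $\la$ means $\delta=\tau^{p+q}$, so $s=0$ gives \eqref{rate}.
\end{proof}

The explicit rates of \cite[Corollaries~3.2--3.4]{R20} follow from \eqref{general}.

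\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, with probability at least $1-\eta$ we have $\norm{\fz-\fp}_\HH=\mathcal O\big(r_m\log^{3/2}(4/\eta)\big)$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\la=m^{-\frac{p+1}{2p+q+1}}$ and $r_m=m^{-\frac q{2(2p+q+1)}}$.
\item $\Nl\le c\la^{-b}$, $\la=m^{-\frac{p+1}{p+q+b(p+1)}}$ and $r_m=m^{-\frac q{2(p+q)+2b(p+1)}}$.
\item $\Nl\le c\log(1/\la)$, $m\ge3$, $\la=\big(\frac{\log m}m\big)^{\frac{p+1}{p+q}}$ and $r_m=\big(\frac{\log m}m\big)^{\frac q{2(p+q)}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{Nbounds}, case (i) is case (ii) with $b=1$ and $c=\kappa^2$. In case (iii) we have $\log(1/\la)\le\log m$. Thus $\Nl/m\le c\la^{\frac{p+q}{p+1}}$ and $r_m=\la^{\frac q{2(p+1)}}$ in every case, and \eqref{general} with $s=0$ applies.
\end{proof}

\section{Discussion}\label{Sec-Discussion}

The proof shows the role of each hypothesis. The operator $A$ enters only through the two inequalities of Lemma~\ref{mvi}, so these may replace Assumption~\ref{ass.A}, in line with \cite{EH,R22}. The range $1\le q\le2+p$ says exactly that $2-q$ lies between $-p$ and $1$. The event on which we worked does not depend on the choice of minimizer, so the bound holds for all minimizers at once.

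If $d<\infty$ and the constant is allowed to depend on $d$, one more line recovers the factor $\log(4/\eta)$ of \cite{R22}. In that case $\norm h_{\HH'}\le Jd$, and so
\[
\norm{\ip h}_{\LL}^2\le\norm{\sx h}_m^2+\Psi_\xx\norm h_{\HH'}\norm{Wh}_{\HH'}\le Q^2+C_0C_1Jd\,u\delta\,Q.
\]
By \eqref{two} and \eqref{step3}, the middle expression in \eqref{step2} is then $\mathcal O(u(\delta+R\tau^{p+q}))$. Hence \eqref{general} and \eqref{rate} hold with the exponent $1$ in place of $3/2$.

\appendix
\section{Probabilistic estimates and preliminary results}

We quote one result, due to Pinelis \cite[Theorem~3.1]{Pinelis}, in the case of a Hilbert space and independent summands. \emph{If $\zeta,\zeta_1,\dots,\zeta_m$ are i.i.d.\ centered random vectors in a separable Hilbert space and $\EE\exp\norm\zeta<\infty$, then for all $r\ge0$}
\begin{equation}\label{pinelis}
\mathbb P\Big\{\Big\|\sum_{i=1}^m\zeta_i\Big\|\ge r\Big\}\le2\exp\big(-r+m\,\EE\varphi(\norm\zeta)\big).
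\end{equation}
The power series of $\varphi$ shows that
\begin{equation}\label{scale}
\varphi(\theta t)\le\theta^2\varphi(t)\qquad\text{for }0\le\theta\le1,\ t\ge0.
\end{equation}

\begin{proposition}\label{prob}
Let Assumptions~\ref{ass.kernel}--\ref{ass.noise} and \eqref{cond} hold. Put $B=\max(\kappa,M,\Sigma)$ and $C_0=4B(1+2\kappa)$. With probability at least $1-\eta$, both $\Theta_\zz$ and $\Psi_\xx$ are at most $C_0\sqrt u\,\delta$.
\end{proposition}

\begin{proof}
Both quantities have the form $\norm{\frac1m\sum_i\xi_i-\EE\xi}$, where the $\xi_i$ are independent copies of $\xi=W^{-1}K_xv$. For $\Theta_\zz$ take $v=\varepsilon$. For $\Psi_\xx$ take $v=K_x^*$ and work in the space of Hilbert--Schmidt operators. In both cases $\EE[\varphi(\norm v/B)\mid x]\le1$: in the first by Assumption~\ref{ass.noise} and \eqref{scale}, in the second because $\varphi(1)<1$. Also $\norm\xi\le a(x)\norm v$, where $a(x)=\norm{W^{-1}K_x}_{HS}$ satisfies
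\[
a(x)\le\frac\kappa{\sqrt{u\la}},\qquad \EE\,a(x)^2=\mathcal N(u\la)\le\Nl.
\]
Define $t>0$ by $tB(1+2\kappa)=\sqrt{u/(m\Nl)}$. By \eqref{Nbounds} and \eqref{cond} we have $m\la\ge\Nl\ge\frac12$, so
\[
tBa(x)\le\frac{\kappa}{(1+2\kappa)\sqrt{m\la\Nl}}\le1.
\]
Let $\zeta=\frac t2(\xi-\EE\xi)$. The convexity of $\varphi(\norm\cdot)$, Jensen's inequality and \eqref{scale} give
\[
\EE\varphi(\norm\zeta)\le\EE\varphi(t\norm\xi)\le\EE\big[(tBa(x))^2\varphi(\norm v/B)\big]\le t^2B^2\Nl\le\frac um .
\]
Now apply \eqref{pinelis} with $r=2u$. Outside an event of probability at most $2\exp(-u)=\eta/2$,
\[
\Big\|\frac1m\sum_{i=1}^m\xi_i-\EE\xi\Big\|\le\frac{4u}{tm}=C_0\sqrt u\,\delta.
\]
A union bound over the two choices of $v$ completes the proof.
\end{proof}

\begin{lemma}\label{mvi}
Let Assumption~\ref{ass.A} hold, and let $\fp$ and $f$ belong to $\dn\cap\mathcal B_d(\fp)$. Then $e=f-\fp$ and $h=A(f)-A(\fp)$ satisfy
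\[
\norm h_{\HH'}\le J\norm e_\HH,\qquad \norm{\ip h}_{\LL}\ge\frac\alpha2\norm e_{\HH_{-p}}.
\]
\end{lemma}

\begin{proof}
By convexity, parts (ii) and (iv) of the assumption apply at $\fp+te$ for $0\le t\le1$. The mean value inequality for $t\mapsto A(\fp+te)$ gives the first bound. For $t\mapsto\ip\{A(\fp+te)-tA'(\fp)e\}$ it gives
\[
\norm{\ip h-\ip A'(\fp)e}_{\LL}\le\frac{\alpha^2}{2\beta}\norm e_{\HH_{-p}}\le\frac\alpha2\norm e_{\HH_{-p}},
\]
because $\alpha\le\beta$. The second bound now follows from the lower estimate in (iii).
\end{proof}

\end{document}
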